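# The Exact Sampling Threshold of Backtrack Unimodal Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—LSE-backtrack, due to Kunne, Maggi, Cohen and Xu, looks for the peak of a noisy unimodal function with an interval that can both shrink and expand. Its analysis uses order $\varphi^{2n}$ samples per arm at iteration $n$, where $\varphi$ is the golden ratio, while simulations suggest that a constant number is enough. We determine exactly which nondecreasing sampling schedules make it converge. The critical growth is $\varphi^{2n/3}$, whatever the slope, the noise level and the initial interval. With a constant number of samples, both LSE-backtrack and its companion LSE-weight converge almost surely to a wrong arm. We then modify the expansion rule so that every schedule tending to infinity works. The resulting anytime algorithm has regret $O(\sqrt T)$, with no logarithmic factor, on power-like peaks of unknown exponent.**

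***Index Terms*—multi-armed bandits, unimodal, backtracking, sample size, phase transition**

## I. Introduction

A search that narrows an interval through noisy comparisons will sometimes discard the optimum. It can make such errors rare by sampling heavily, or it can repair them afterwards. LSE-backtrack and LSE-weight [1] are built to repair them, so it is natural to ask how much sampling this ability saves.

The evidence in [1] leaves a wide gap. The convergence theorem for LSE-backtrack multiplies the sample size by $\varphi^2\approx2.618$ at each iteration, just as one would without backtracking. Yet the experiments keep it as low as 5, and both algorithms are reported to converge.

The answer is governed by what the algorithm does on pure noise. Four of the six arms of LSE-backtrack trigger a shrink and two trigger an expansion. An interval too short to reveal the slope therefore keeps contracting, like $\varphi^{-n/3}$. An error is repaired only if the statistical resolution catches up with this contraction.

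**Main contributions.** Let $N(n)$ be the number of samples per arm at iteration $n$.

*i)* We give a necessary and sufficient condition on $N$ for LSE-backtrack to converge (Theorem 1). For $N(n)=\lceil\lambda^n\rceil$ it reads $\lambda\ge\varphi^{2/3}\approx1.378$.

*ii)* For regular schedules below the threshold, the whole run has the same null events as a run on pure noise, and its limit is almost surely wrong (Theorem 2). The same holds for LSE-weight with constant $N$ (Theorem 3).

*iii)* A different expansion rule removes the threshold. It also removes the logarithm and the known horizon from the $O(\sqrt{T\log T})$ regret bound of [4], given only a lower bound on the exponent of the peak (Theorem 4).

**Paper organization.** Sections II and III cover the model and earlier work. Sections IV and V treat LSE-backtrack and LSE-weight, and Section VI presents the remedy. All proofs are in the Appendix.

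## II. Our model

At step $t$ the learner plays $x_t\in[0,1]$ and receives an independent reward with law $M_{x_t}$, mean $f(x_t)\in[0,1]$ and variance at most $\sigma^2$. The first two assumptions are those of [1].

**Assumption 1** (unimodality). *The function $f$ is strictly increasing on $[0,x^*]$ and strictly decreasing on $[x^*,1]$.*

Two arms are *on the same side* if both belong to $[0,x^*]$ or both belong to $[x^*,1]$.

**Assumption 2** (minimum slope). *For some $C_L>0$, arms on the same side satisfy $|f(x)-f(x')|\ge C_L|x-x'|$.*

A necessary condition on $N$ also requires nearby arms to be hard to tell apart.

**Assumption 3** (regular noise). *The function $f$ is Lipschitz, and $\mathrm{KL}(M_x\|M_{x'})\le L^2(x-x')^2$ for some $L$ and all $x,x'$. The variances are bounded away from zero and the third absolute moments are bounded.*

This covers Gaussian rewards with Lipschitz mean and positive Lipschitz variance. It also covers Bernoulli rewards whose Lipschitz mean stays away from 0 and 1.

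An algorithm is *consistent* if $x_t\to x^*$ in probability. A *schedule* is a deterministic nondecreasing sequence of positive integers $N(n)$.

**Problem.** *Find all schedules for which LSE-backtrack is consistent.*

## III. Related works

LSE [3] adapts golden section search [2] to noisy rewards. Stochastic Pentachotomy [4] has regret $O(\sqrt{T\log T})$ on power-like peaks of unknown exponent when the horizon $T$ is known. Bounds without logarithms are known for smooth, strongly concave rewards [5], and for the simple regret of concave rewards with a known horizon [6]. The order $\sqrt T$ cannot be improved, even for quadratics [7]. Backtracking is a classical way to save logarithmic factors in noisy search [8], [9].

In simulation optimization, noise has long been known to make a search contract prematurely [10]. Sufficient resampling rules have been proved for direct search [11] and for evolution strategies [12]. We know of no earlier necessary and sufficient condition on the schedule of such a method.

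The closest analysis concerns probabilistic direct search. That method converges when expansions of its step size outweigh contractions [13], and Huang and Zhang [14] show that it fails with positive probability in the opposite regime. There, function values are exact and the threshold concerns the number of random directions. Here the law of each move depends on the signal-to-noise ratio, and we also settle the critical case.

We borrow several tools. Lemma 1 is a quantitative case of the Kakutani-type criterion of [15]. Potentials that penalize a step size that is too small appear in [16]. The potential $\min(u,1-u)$ comes from the analysis of probabilistic bisection [17].

## IV. LSE-backtrack

### A. Algorithm description

**Algorithm 1** LSE-backtrack [1]

Start from any interval $I_1\subseteq[0,1]$ of positive length. At iteration $n$, write $I_n=[a,b]$ and $\ell=\ell_n=b-a$.

1. Set the *inner* arms $x^L=a$, $x^A=a+\ell/\varphi^2$, $x^B=a+\ell/\varphi$, $x^H=b$.
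2. Set the *outer* arms $x^{LL}=\max(a-\ell/\varphi,0)$ and $x^{HH}=\min(b+\ell/\varphi,1)$.
3. Draw $N(n)$ fresh samples for each of the six labels. The label with the highest average wins.
4. If $L$ or $A$ wins, shrink to $[a,x^B]$. If $B$ or $H$ wins, shrink to $[x^A,b]$.
5. If $LL$ wins, expand to $[x^{LL},b]$. If $HH$ wins, expand to $[a,x^{HH}]$.

An outer arm is *clipped* if the truncation in step 2 moves it. We fix two conventions: ties are broken uniformly, and labels are sampled separately even when their arms coincide. Note that the winning arm is always an inner arm of the next iteration.

### B. The blind run

Let $P$ be the law of the sequence of winning labels. Let $P_0$ be its law when all arms have the same reward distribution, so that the labels are independent and uniform. We call this the *blind run*.

Let $S_n$ be the number of shrinks minus the number of expansions before iteration $n$. Under $P_0$, it is a random walk with steps $+1$ and $-1$ of probabilities $2/3$ and $1/3$.

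### C. The sampling threshold

**Theorem 1.** *Let Assumptions 1–3 hold. LSE-backtrack with schedule $N$ is consistent if and only if*
$$\sum_{n\ge1}N(n)\,\varphi^{-2S_n}=\infty\qquad P_0\text{-almost surely.}\tag{1}$$
*If (1) holds, then $x_t\to x^*$ almost surely. Otherwise $x_t$ converges to a wrong arm with positive probability.*

*When $\sum_nN(n)^{-1/2}<\infty$, Assumption 2 is only needed outside each neighbourhood of $x^*$, with a constant that may depend on the neighbourhood.*

Condition (1) involves neither $f$, nor the noise, nor the initial interval. By the last statement, a quadratic peak has the same threshold as a triangular one.

**Corollary 1.1.** *Condition (1) holds if $\limsup N(n)^{1/n}>\varphi^{2/3}$ and fails if $\limsup N(n)^{1/n}<\varphi^{2/3}$. If*
$$\log_\varphi N(n)=\tfrac23n-(c+o(1))\sqrt{n\ln\ln n},$$
*it holds for $c<8/3$ and fails for $c>8/3$. In particular, $N(n)=\lceil\lambda^n\rceil$ is consistent exactly when $\lambda\ge\varphi^{2/3}$.*

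Indeed, the steps of $S_n$ have mean $1/3$ and variance $8/9$. Hence $S_n/n\to1/3$, and the law of the iterated logarithm gives $\liminf(S_n-n/3)/\sqrt{n\ln\ln n}=-4/3$. In each case, the terms of (1) are either unbounded or eventually below $\varphi^{-\sqrt n}$.

For regular schedules below the threshold, failure is certain.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\limsup N(n+1)/N(n)<\varphi^{2/3}$. Then $P$ and $P_0$ are mutually absolutely continuous. The played arms converge almost surely to a limit whose law has no atoms. In particular, $\Pr(x_t\to x^*)=0$.*

This includes all constant and polynomial schedules. With Gaussian noise, it covers the experiment of [1, Fig. 4]. The limit there may be close to $x^*$, but the error does not tend to zero and the regret is eventually linear.

## V. The heuristic LSE-weight

LSE-weight [1] maintains a positive integrable weight function on $[0,1]$. Put $p=\varphi^{-2}$. Each iteration samples the $p$-quantile $x^A$ and the $(1-p)$-quantile $x^B$ of the normalized weight, $N$ times each. If $A$ wins, the weight on $[x^B,1]$ is multiplied by $\beta\in(0,1)$. Otherwise the weight on $[0,x^A]$ is. Ties are again broken uniformly.

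No region is ever eliminated, but this does not prevent a wrong limit.

**Theorem 3.** *Let Assumptions 1 and 3 hold, with $0<x^*<1$. For every $N$, $\beta$ and initial weight, the law of the run of LSE-weight is equivalent to that of its blind run. The played arms converge almost surely to a point other than $x^*$.*

## VI. A remedy: LSE-bracket

Both algorithms contract when they see nothing. We reverse this tendency by requiring evidence before each shrink and by expanding more strongly.

**Algorithm 2** LSE-bracket

1. Sample as in Algorithm 1, but ignore the observations of clipped arms. Call the other arms *active*.
2. Check whether some active outer arm has an average at least equal to that of the adjacent endpoint minus $2\sigma/\sqrt{N(n)}$.
3. If so, expand to the subinterval of $[0,1]$ of length $\min(4\ell,1)$ that contains $[a-\frac32\ell,b+\frac32\ell]\cap[0,1]$.
4. Otherwise, shrink as in Algorithm 1 according to the inner arm with the highest average.

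Following [4], we say that $f$ has a *peak of exponent $\alpha$* if there are $C_1,C_2>0$ such that, for all $x,x'$ on the same side,
$$|f(x)-f(x')|\ge C_1\big||x-x^*|^\alpha-|x'-x^*|^\alpha\big|,\qquad f(x^*)-f(x)\le C_2|x-x^*|^\alpha.\tag{2}$$

**Theorem 4.** *Let Assumption 1 hold, and run LSE-bracket from any initial interval.*

*i) Every schedule with $N(n)\to\infty$ is consistent.*

*ii) Let $N(n)=\lceil\lambda^n\rceil$ with $1<\lambda\le2$. If (2) holds for some $\alpha>\frac12\log_\varphi\lambda$, then for all $t,T\ge1$,*
$$\mathbb E[f(x^*)-f(x_t)]\le\frac C{\sqrt t},\qquad \mathbb E\sum_{t\le T}\big(f(x^*)-f(x_t)\big)\le2C\sqrt T,$$
*where $C$ depends only on $C_1,C_2,\alpha,\sigma,\lambda$ and $\ell_1$.*

The single schedule $N(n)=2^n$ thus handles every $\alpha\ge0.73$. The algorithm does not use $T$, $\alpha$, $C_1$ or $C_2$, and the noise only needs a known variance bound.

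## VII. Conclusion

Backtracking divides the exponent of the sampling schedule prescribed in [1] by exactly three, and it does not allow a constant schedule. The obstacle is the contraction of the interval under pure noise. Removing that contraction gives consistency under arbitrarily slow growth, and optimal-order regret under geometric growth. The exact threshold of LSE-weight with a growing schedule remains open.

## VIII. Appendix

Let $\mathcal F_n$ be the history before iteration $n$, and let $z_n$ be the winning arm of that iteration. Let $\eta_n$ be the largest absolute error among its sample averages, so that $\mathbb E[\eta_n^2|\mathcal F_n]\le6\sigma^2/N(n)$. Put
$$d_n=\operatorname{dist}(x^*,I_n),\qquad y_n=\sqrt{N(n)}\,\ell_n,\qquad Q=\sum_ny_n^2.$$
The constants $c,C>0$ may change from line to line. We often use the following consequence of Lévy's zero–one law.

**(L)** Almost surely, an event $E$ occurs if $\limsup_n\Pr(E|\mathcal F_n)>0$.

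### A. Three lemmas

**Lemma 1.** *Let $m\le m'\le\infty$. Let $E$ be an event determined by the labels up to iteration $m'$, on which $\sum_{n=m}^{m'}y_n^2\le K$. If one of $P(E|\mathcal F_m)$ and $P_0(E|\mathcal F_m)$ is at least $q>0$, the other is at least $e^{-(CK+1)/q}$. In particular, $P$ and $P_0$ have the same null sets within $\{Q<\infty\}$.*

*Proof.* All six arms are within $\varphi\ell_n$ of $x^L$. If they all had law $M_{x^L}$, the winning label would be uniform. By Assumption 3 and data processing, the divergence between the conditional law of the label and the uniform law is at most $Cy_n^2$, in both directions.

Since $y_n$ is known before iteration $n$, we can stop just before the sum would exceed $K$, and at $m'$ at the latest. The stopped sequence determines $E$. By the chain rule, its two laws have divergences at most $CK$. The claim follows from data processing and the binary bound $\mathrm{kl}(q,q')\ge q\ln(1/q')-\ln2$. □

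By Pinsker's inequality, each label has conditional probability $1/6+O(y_n)$. Moreover,
$$\tfrac23\varphi^{-1}+\tfrac13\varphi<0.952,\qquad\tfrac23\varphi^{-2}+\tfrac13\varphi^2>1.127.$$
Hence there is $\delta>0$ such that the following hold under $P$ when $y_n\le\delta$, and under $P_0$ at all times. Each label has probability at least $1/7$, and
$$\mathbb E[\ell_{n+1}|\mathcal F_n]\le0.96\,\ell_n,\tag{3}$$
$$\mathbb E[\ell_{n+1}^2|\mathcal F_n]\ge1.1\,\ell_n^2\quad\text{if no arm is clipped.}\tag{4}$$

**Lemma 2.** *Under $P_0$, the intervals converge almost surely to a point whose law has no atoms. Also, $P(y_n\to0\text{ and }I_n\to x)=0$ for every $x\in[0,1]$.*

*Proof.* An endpoint moves by at most $\ell_n$ at iteration $n$. By (3),
$$\mathbb E_0\Big[\sum_{j\ge n}\ell_j\,\Big|\,\mathcal F_n\Big]\le25\ell_n,\tag{5}$$
which gives convergence under $P_0$. The same bound holds under $P$ if the sum stops before the first $j$ with $y_j>\delta$.

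Fix $x$ and $m$. Let $E$ be the event that $I_n\to x$ and $y_j\le\delta$ for all $j\ge m$. At any $n\ge m$, one endpoint of $I_n$ is at distance at least $\ell_n/2$ from $x$. With conditional probability at least $7^{-10}$, either some $y_j$ exceeds $\delta$ or the next ten moves are shrinks that keep this endpoint.

After these shrinks the length is below $\ell_n/122$. By Markov's inequality, the endpoint then travels a distance $\ell_n/2$ before $y$ exceeds $\delta$ with probability at most $50/122$. Thus $P(E^c|\mathcal F_n)\ge7^{-10}/2$ for all $n\ge m$, and (L) gives $P(E)=0$. Under $P_0$, the same argument needs no condition on $y_j$. □

The third lemma shows that, when the signal is strong, the search progresses faster than the blind speed $1/3$. Define
$$\psi(u)=\begin{cases}0&u=0,\\ 3/2&0<u<\varphi^{-2},\\ 2&\varphi^{-2}\le u<\varphi^{-1},\\ 5/2&\varphi^{-1}\le u<1,\\ 3/2+\psi((u-1)/\varphi)&u\ge1.\end{cases}$$
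The map $u\mapsto(u-1)/\varphi$ divides $u+\varphi$ by $\varphi$, so $\psi(u)=\frac32\log_\varphi(1+u)+O(1)$. Checking the three middle cases gives $\psi(\varphi u)\le\psi(u)+\frac12$ for $0<u<1$. Set
$$u_n=\varphi d_n/\ell_n,\qquad\Phi_n=\log_\varphi\ell_n+\psi(u_n).$$

**Lemma 3.** *Under Assumptions 1–3, $\Phi_n$ has bounded increments. There is $K_0\ge1$ such that $\mathbb E[\Phi_{n+1}-\Phi_n|\mathcal F_n]\le-2/5$ whenever $y_n\ge K_0$.*

*Proof.* In one move, $\ell_n$ changes by a factor of at most $\varphi$, and $d_n$ changes by at most $\ell_n/\varphi$. So $1+u_n$ changes by a bounded factor, and the increments are bounded.

Let $\gamma=0.01$ and $G=\{2\eta_n<\gamma C_L\ell_n\}$. By Chebyshev's inequality, $\Pr(G^c|\mathcal F_n)\le C/K_0^2$. On $G$, an arm loses to any arm on the same side that is closer to $x^*$ by at least $\gamma\ell_n$. Inner arms are at least $\varphi^{-3}\ell_n$ apart. Up to symmetry, there are three cases on $G$.

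*Case $x^*<a$ and $u_n\ge1$.* Then $x^*\le a-\ell_n/\varphi$ and $LL$ wins. We get $u_{n+1}=(u_n-1)/\varphi$, and the increment is $-1/2$.

*Case $x^*<a$ and $u_n<1$.* The winner is $LL$ or $L$. If it is $LL$, the new interval contains $x^*$ and the increment is at most $1-3/2$. If it is $L$, then $u_{n+1}=\varphi u_n$ and the increment is at most $-1+1/2$.

*Case $x^*\in I_n$.* Any shrink keeps $x^*$ and has increment $-1$. The label $LL$ can win only if $a-x^{LL}<\gamma\ell_n$ and $x^*<x^A$. The label $HH$ can win only if $x^{HH}-b<\gamma\ell_n$ and $x^*>x^B$. So at most one outer label is a candidate, and its increment is at most $\log_\varphi(1+\gamma)<0.03$. To win, it must match the average of the adjacent endpoint, whose mean is no smaller. By the Berry–Esseen theorem, this has probability at most $1/2+C/\sqrt{N(n)}\le1/2+C/K_0$.

In all cases the expected increment is at most $-0.47+C/K_0$. □

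### B. Proof of Theorem 1

*Necessity.* Convergence of the series in (1) is a tail event of the blind run. If (1) fails, the series therefore converges $P_0$-almost surely. Since $\ell_n\le\varphi^{-S_n}$, we get $P_0(Q<\infty)=1$. By Lemma 2, the blind run converges to a point other than $x^*$. By Lemma 1, this event also has positive probability under $P$, which rules out consistency.

*Sufficiency.* Assume (1), which forces $N(n)\to\infty$. By the Berry–Esseen theorem, for large $n$ each average falls strictly above its mean with probability at least $1/3$, and likewise strictly below. Hence, for large $n$,
$$\text{a label of maximal mean wins with probability at least }3^{-6}.\tag{6}$$

**Step 1: $f(z_n)$ converges.** As $z_{n-1}$ is sampled again at iteration $n$, we have $f(z_{n-1})-f(z_n)\le\min(C\ell_n,2\eta_n)$. A bounded sequence with summable decrements converges, so it suffices to prove
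$$\mathbb E\sum_nN(n)^{-1/2}\min(y_n,1)<\infty.\tag{7}$$
This is immediate if $\sum N(n)^{-1/2}<\infty$. In general, consider the block of iterations with $4^k\le N(n)<4^{k+1}$, and split it into cycles of two phases.

The first phase lasts as long as $y_n\ge K_0$. During it, $\ell_n\ge2^{-k-1}$, so $|\Phi_n|\le C(k+1)$. By Lemma 3 and optional stopping, its expected duration is at most $C(k+1)$.

The second phase starts with $y_n<K_0$ and lasts until the sum of its values $y_n$ exceeds $100K_0$. By (5) and Markov's inequality, under $P_0$ the block ends first with probability at least $1/2$. On that event the corresponding sum of $y_n^2$ is at most $(100K_0)^2$. By Lemma 1, the event has conditional $P$-probability at least some $c>0$, independent of $k$ and of the past.

The expected number of cycles is thus at most $1/c$. The block contributes at most $C(k+1)2^{-k}$ to (7), which is summable.

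**Step 2: $z_n$ converges.** Let $v=\lim f(z_n)$. If $v=f(x^*)$, then $z_n\to x^*$ by unimodality.

Whenever $x^*\in I_n$, some inner arm has maximal mean, and its victory causes a shrink that keeps $x^*$. By (6), $j$ such shrinks in a row have probability at least $3^{-6j}$ for large $n$. If $x^*\in I_n$ infinitely often, (L) therefore gives arbitrarily late and arbitrarily short intervals containing $x^*$. Since $z_{n-1}\in I_n$, this forces $v=f(x^*)$.

So if $v<f(x^*)$, the intervals eventually miss $x^*$. Consecutive intervals overlap, so they stay on one side, where $f$ is continuous and strictly monotone. In both cases $z_n$ converges to some point $z$.

**Step 3: $\ell_n\to0$.** Fix $\varepsilon>0$ and consider iterations late enough that $|z_n-z_{n-1}|\le\varepsilon$. An expansion then adds at most $\varepsilon$ to the length. If it is unclipped, it adds $\ell_n/\varphi$, so $\ell_{n+1}\le\varphi^2\varepsilon$.

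Since $z_n$ converges, all late clipped expansions occur at the same end of $[0,1]$. In a run of consecutive clipped expansions, only the first changes the interval. Such a run is almost surely finite: after its first move, the outer label shares its arm with an inner label and wins with probability at most $1/2$.

The lengths after successive moves other than clipped expansions thus satisfy $\ell'\le\max\{(\ell+\varepsilon)/\varphi,\varphi^2\varepsilon\}$. Hence $\limsup\ell_n\le(\varphi^2+1)\varepsilon$. It follows that $I_n\to z$ and $x_t\to z$.

**Step 4: if $z\ne x^*$, then $y_n\to0$.** Fix $m$ and a rational $r>0$. Let $E$ be the event that all arms of all iterations $n\ge m$ lie in $[0,x^*-r]$.

While the arms lie there, $HH$ is unclipped and its mean exceeds all the others by at least $c\ell_n$. This uses the minimum slope only on $[0,x^*-r]$. By (6) and Chebyshev's inequality, $HH$ wins with probability at least $\max(3^{-6},1-C/y_n^2)$. Each victory multiplies $\ell_n$ by $\varphi$, and $y_n$ by at least $\varphi$.

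If $n$ is large and $y_n\ge\varepsilon$, then $HH$ keeps winning until an arm leaves $[0,x^*-r]$ with probability at least
$$\prod_{j\ge0}\max\big(3^{-6},\,1-C\varepsilon^{-2}\varphi^{-2j}\big)>0.$$
By (L), $y_n\to0$ almost surely on $E$. These events and their mirror images cover $\{z\ne x^*\}$.

**Step 5: if $z\neq x^*$, then $Q<\infty$.** By Step 4 and Lemma 2, almost surely on this event $z\notin\{0,1\}$. So eventually no arm is clipped and $y_n\le\delta$.

Fix $m$. Let $\tau$ be the first $n\ge m$ at which an arm is clipped or $y_n>\delta$. By (4), for every $k$,
$$0.1\;\mathbb E\sum_{m\le n<\tau\wedge k}y_n^2\;\le\;\mathbb E\sum_{m\le n<\tau\wedge k}N(n)\big(\ell_{n+1}^2-\ell_n^2\big)\;\le\;\varphi^2\delta^2.$$
For the last inequality, let $j$ be the last index of the sum. As $N$ is nondecreasing, the sum is at most $N(j)\ell_{j+1}^2\le\varphi^2y_j^2$. Hence $Q<\infty$ almost surely on $\{\tau=\infty\}$, and a union over $m$ proves the claim.

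**Step 6: conclusion.** By Lemma 2, the blind run converges to an interior point. Clipping then stops, so $\ell_n\varphi^{S_n}$ is eventually a positive constant. Condition (1) thus gives $P_0(Q<\infty)=0$, and Lemma 1 gives $P(Q<\infty)=0$. By Step 5, $z=x^*$ almost surely. □

### C. Proof of Theorem 2

Choose $\lambda<\varphi^{2/3}$ such that $N(n+1)\le\lambda N(n)$ for large $n$. Suppose that $y_n\ge K_0$ for all large $n$. Lemma 3 and the strong law for martingales with bounded increments then give
$$\log_\varphi\ell_n\le\Phi_n\le-\tfrac25n+o(n).$$
Since $\sqrt{N(n)}\le C\varphi^{n/3}$, this implies $y_n\to0$, a contradiction. So almost surely $y_n<K_0$ infinitely often.

At any large such $n$,
$$\sum_{j\ge0}y_{n+j}^2\le K_0^2\sum_{j\ge0}\lambda^j\varphi^{-2(S_{n+j}-S_n)}.$$
Under $P_0$, the right side is almost surely finite, and its law depends neither on $n$ nor on the past. It is thus below a fixed constant with probability at least $1/2$. Lemma 1 gives $P(Q<\infty|\mathcal F_n)\ge c$, and (L) gives $P(Q<\infty)=1$.

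We also have $P_0(Q<\infty)=1$, because $\ell_n\le\varphi^{-S_n}$. Lemmas 1 and 2 complete the proof. □

### D. Proof of Theorem 3

Here let $\ell_n=x_n^B-x_n^A$ and $y_n=\sqrt N\ell_n$. Lemma 1 holds, with the same proof, for the two labels $A$ and $B$.

Let $G_n$ be the distribution function of the normalized weight, and put $Z=1-p+\beta p$. If label $\omega$ wins, then $G_{n+1}=T_\omega\circ G_n$, where
$$T_A(u)=\begin{cases}u/Z&u\le1-p,\\1-\beta(1-u)/Z&u\ge1-p,\end{cases}\qquad T_B(u)=1-T_A(1-u).$$
Let $V(u)=\min(u,1-u)$ and $\theta=1/Z-1\in(0,1)$. For $0<u\le p$, the ratio $[V(T_Au)+V(T_Bu)]/(2V(u))$ is at most $(1+\beta)/(2Z)<1$. For $p\le u\le1/2$, it is at most
$$\frac{\min(2u/Z,1)-\theta}{2u}\le1-\theta^2,$$
because the left side is largest at $2u=Z$. By symmetry, the ratio is bounded on $(0,1)$ by some $\rho<1$.

Since $V(G_n(x))\ge p$ on $[x_n^A,x_n^B]$, we have $\ell_n\le p^{-1}\int_0^1V(G_n(x))\,dx$. Therefore
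$$\mathbb E_0[\ell_{n+j}|\mathcal F_n]\le\rho^j/(2p).$$
As $\ell_j^2\le\ell_j$, the conditional $P_0$-expectation of $\sum_{j\ge n}y_j^2$ is uniformly bounded. Markov's inequality, Lemma 1 and (L) show that $Q<\infty$ almost surely under both laws. The two laws are thus equivalent.

The winning arm lies in $[x_{n+1}^A,x_{n+1}^B]$, because $p\le p/Z\le p/(1-p)=1-p$. Consecutive intervals therefore overlap. Their lengths are summable, so the arms converge to a point $X$.

The variable $G_1(X)$ is a function of the labels alone, and $G_2(X)$ is the same function of the shifted labels. Its law $\mu$ under $P_0$ thus satisfies
$$\mu(\{u\})=\tfrac12\mu(\{T_Au\})+\tfrac12\mu(\{T_Bu\}).$$
Suppose that $\mu$ has atoms in $(0,1)$, and let $u$ be the rightmost of the heaviest ones. Then $T_Au$ is equally heavy and $u<T_Au<1$, which is impossible. So $X\ne x^*$ almost surely under $P_0$, and hence under $P$. □

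### E. Proof of Theorem 4

For part *ii)*, choose $\rho$ such that
$$\max\{\varphi^{-\alpha},\ \tfrac16+\tfrac\varphi3\}<\rho<\lambda^{-1/2}.$$
This is possible because $\frac16+\frac\varphi3<0.7061<2^{-1/2}$. For part *i)*, take $\alpha=1$ and $\rho=3/4$.

We drop the index $n$ and use primes for the next iteration. Put $s=d/\ell$ and $W=\ell^\alpha g(s)$, where
$$g(0)=4^{-\alpha-1},\qquad g(s)=1\ \ (0<s\le1),\qquad g(s)=(2s+1)^{\alpha+1}\ \ (s>1).$$
Every sampled arm $x$ satisfies
$$|x-x^*|^\alpha\le(d+\varphi\ell)^\alpha\le CW.\tag{8}$$

An expansion with $d>0$ gives $W'\le W/4$. Indeed, if $d'=0$, then $W'\le\ell^\alpha/4$. If $d'>0$, then $s>3/2$, $\ell'=4\ell$ and $2s'+1\le(2s+1)/4$. A shrink gives $2s'+1\le2\varphi s+\sqrt5$. Since $g(s)$ is comparable to $(1+s)^{\alpha+1}$, every move satisfies $W'\le CW$.

Let $h$ be the smallest difference in mean between two active arms on the same side. We distinguish three cases, with large constants $s_0$ and $K\ge8\sigma$.

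*Case $s\ge s_0$.* The outer arm facing $x^*$ is active and has a larger mean than the adjacent endpoint. The difference of their averages has variance at most $2\sigma^2/N(n)$. By Cantelli's inequality, the algorithm expands with probability at least $2/3$. Hence
$$\frac{\mathbb E[W'|\mathcal F_n]}W\le\frac16+\frac{\varphi^{-\alpha}}3\Big(\frac{2\varphi s+\sqrt5}{2s+1}\Big)^{\alpha+1}.$$
The right side tends to $\frac16+\frac\varphi3$ as $s\to\infty$, so it is at most $\rho$ if $s_0$ is large.

*Case $s<s_0$ and $h\ge K/\sqrt{N(n)}$.* With probability at least $1-96\sigma^2/K^2$, we have $\eta_n<h/4$. Active arms on the same side are then ranked correctly, with gaps above $h/2>2\sigma/\sqrt{N(n)}$. On this event there are three possibilities:

- If $d=0$, the algorithm shrinks and keeps $x^*$, so $W'=\varphi^{-\alpha}W$.
- If $d>0$ and it expands, then $W'\le W/4$.
- If $d>0$ and it shrinks, then $s<1/\varphi$, since otherwise the outer arm facing $x^*$ would trigger an expansion. The endpoint nearest to $x^*$ is kept, so $s'=\varphi s<1$ and $W'=\varphi^{-\alpha}W$.

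For large $K$, this gives $\mathbb E[W'|\mathcal F_n]\le\rho W$.

*Case $s<s_0$ and $h<K/\sqrt{N(n)}$.* Here $W'\le C\ell^\alpha$. Active arms are at least $\varphi^{-3}\ell$ apart. By strict monotonicity, $h$ is therefore bounded below by a positive nondecreasing function of $\ell$. It follows that $\ell\le\varepsilon_n$ for a deterministic sequence $\varepsilon_n\to0$. Under (2), we have $h\ge c\ell^\alpha$, because all arms lie within $(s_0+\varphi)\ell$ of $x^*$. We can then take $\varepsilon_n^\alpha=C/\sqrt{N(n)}$.

Combining the three cases,
$$\mathbb EW_{n+1}\le\rho\,\mathbb EW_n+C\varepsilon_n^\alpha.$$
Thus $\mathbb EW_n\to0$, and (8) proves *i)*.

In the setting of *ii)*, the inequality $\rho<\lambda^{-1/2}$ gives $\mathbb EW_n\le C\lambda^{-n/2}$. Every step $t$ of iteration $n$ satisfies $t\le C\lambda^n$. By (2) and (8), $\mathbb E[f(x^*)-f(x_t)]\le C/\sqrt t$. Summing over $t$ gives the regret bound. □
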